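\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\def\bX{\boldsymbol X}
\def\bY{\boldsymbol Y}
\def\bZ{\boldsymbol Z}
\def\bx{\boldsymbol x}
\def\bone{\boldsymbol 1}
\def\E{\mathbb E}
\def\R{\mathbb R}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title[Multiple risks on a common scale]{Multiple Risks on a Common Scale:
Existence of a hidden domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximal domain of attraction, hidden regular variation, copula,
$\Pi$-variation, scale of measurement.}

\begin{document}

\begin{abstract}
A hidden domain of attraction requires the maximum and the minimum of a risk
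vector to be attracted to extreme value laws on the same scale of measurement.
We determine when such a scale exists. For countably many continuous
distributions with a common right endpoint, one increasing transformation puts
all of them in maximal domains of attraction if and only if this can be done
for each pair, and we give an explicit criterion for a pair. We deduce which
asymptotically independent bivariate copulas have a hidden domain of attraction
for some common continuous and strictly increasing margin, and show that no
countable list of margins serves all these copulas. The criterion for a common
scale extends to unequal continuous margins and to any dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An insurer with two lines of business, or an engineer responsible for two
stretches of coast, needs the probability that two risks are large together.
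For asymptotically independent risks, the classical multivariate limit gives
this event no mass, and a second normalization is needed to see it. Hidden
regular variation (HRV) \cite{LT96,LT97,Res02} supplies one when the smaller
risk has a regularly varying tail. Mitra and Resnick \cite{MR} removed that
restriction. In their standard case, the components of $\bX=(X^1,X^2)$ are
asymptotically independent and have a common distribution in a maximal domain
of attraction. The vector has a \emph{hidden domain of attraction} (HDA) if
$X^1\wedge X^2$ is also in a maximal domain of attraction, with constants
$c_n>0$ and $d_n$, and
\begin{equation}\label{eq:hda}
nP[(\bX-d_n\bone)/c_n\in\cdot\,]\stackrel{v}{\to}\nu^0(\cdot)
\end{equation}
on $(-\infty,\infty]^2$, or on $(0,\infty]^2$ when the minimum is heavy tailed.

This definition depends on the scale on which the risks are recorded, and that
scale is often a matter of choice. A sea state may be measured by wave height
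or by its square \cite{WTJ}. Replacing $\bX$ by $(h(X^1),h(X^2))$, with $h$
increasing, leaves the copula unchanged but may create or destroy HDA. We ask:
\emph{which dependence structures have a hidden domain of attraction on some
scale?}

A single continuous distribution can always be transformed into a domain of
attraction. The difficulty is that one transformation must serve both the
maximum and the minimum. The non-standard case of \cite{MR} adds a third
distribution, and higher dimensions add many more. So we first solve a
univariate problem. For countably many continuous distributions with a common
right endpoint, Theorem~\ref{thm:common} shows that a common transformation
exists as soon as one exists for each pair. One exists for a pair exactly when
the curve traced by the two cumulative hazard functions becomes straight on
pieces of bounded length. The direction of the curve need not converge, and no
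smoothness is assumed. For a finite family, the attainable vectors of extreme
value indices then form a line or a single point (Theorem~\ref{thm:index}).

Now take an asymptotically independent copula for which joint exceedances are
possible at every level. Theorem~\ref{thm:standard} characterizes when HDA
holds for some margin, for some Fr\'echet or Weibull type margin, for every
Gumbel type margin, and for every margin in a domain of attraction. Here
margins are continuous and strictly increasing. The last property is equivalent
to HRV on the Pareto scale. The first cannot be checked on the Pareto scale, or
on any countable list of scales fixed in advance
(Proposition~\ref{prop:nostandard}).

The closest earlier result is \cite[Proposition 2.3]{MR}, which standardizes
\eqref{eq:hda} by the distribution of the minimum. It concerns one cone at a
time, and we use it in the form of Lemma~\ref{lem:standardize}. The copula
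models of \cite{LT96,LT97,HJ,WT} and the recent work \cite{Sib} assume that the
joint tail is regularly varying along the diagonal. The approaches through
large deviations and limit sets \cite{dV,NW} describe its logarithmic rate of
decay. Examples~\ref{ex:drift} and~\ref{ex:none} show that the existence of
such a rate is neither necessary nor sufficient for HDA. For a single
distribution, the effect of Box--Cox transformations is studied in
\cite{TV,WTJ}, and nonlinear normalizations depending on $n$ in \cite{Pan}. We
know of no earlier criterion for one transformation to serve several
distributions.

\subsection{Outline}
Section~\ref{sec:common} treats the univariate problem and contains the main
construction. Section~\ref{sec:standard} applies it to the standard case and
gives examples. Section~\ref{sec:nonstandard} covers unequal margins and higher
dimensions, and Section~\ref{sec:conclusion} lists what remains open.

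\subsection{Notation}
Superscripts index components, $\bone=(1,\dots,1)$, and functions of one
variable act on vectors componentwise. Vague convergence is written
$\stackrel{v}{\to}$. We write $Y\in D(\gamma)$ if the distribution of $Y$ is in
the maximal domain of attraction with extreme value index $\gamma$. The
cumulative hazard of $Y$ is $\Lambda(x)=-\log P[Y>x]\in[0,\infty]$. For a
non-decreasing function $A$, the left continuous inverse is $A^\leftarrow$, and
$A(I)=A(y)-A(x)$ is the $A$-length of $I=[x,y]$. Intervals denoted by capital
letters are compact unless we say otherwise.

A \emph{scale} is a continuous, strictly increasing real function on an open
interval that almost surely contains the random variables under discussion.
When only its behavior near a right endpoint matters, we specify it there and
extend it linearly to the left.

\section{Simultaneous domains of attraction}\label{sec:common}

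Fix $x^*\in(-\infty,\infty]$. A \emph{gauge} is a continuous non-decreasing
real function on some $[x_0,x^*)$ that tends to $\infty$ at $x^*$. The
cumulative hazard of a continuous distribution with right endpoint $x^*$ is a
gauge. Intervals $I_n\subset[x_0,x^*)$ \emph{escape} if their left endpoints
tend to $x^*$. Sequences $\xi=\{x_n\}$ always tend to $x^*$ from below.

\begin{defn}\label{def:compatible}
Let $A$ and $B$ be gauges.
\begin{enumerate}[(a)]
\item They are \emph{compatible} if
\begin{equation}\label{eq:compatible}
A(I_n)B(J_n)-A(J_n)B(I_n)\to0
\end{equation}
whenever $J_n\subset I_n$, the $I_n$ escape, and $A(I_n)+B(I_n)$ is bounded.
\item An \emph{$A$-window} at $\xi$ is a sequence of intervals $I_n\ni x_n$
with $A(I_n)$ bounded. For $0\le r<\infty$, the \emph{slope} $[B:A]$ equals $r$
at $\xi$ if $B(I_n)-rA(I_n)\to0$ for every $A$-window at $\xi$. We write
$[B:A]=\infty$ if $[A:B]=0$.
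\end{enumerate}
\end{defn}

\begin{thm}\label{thm:common}
Let $Y_1,Y_2,\dots$ be finitely or countably many random variables with
continuous distributions, common right endpoint $x^*$ and cumulative hazards
$\Lambda_1,\Lambda_2,\dots$. The following are equivalent.
\begin{enumerate}[(i)]
\item There is a scale $h$ such that every $h(Y_i)$ is in a maximal domain of
attraction.
\item There is such a scale for each pair $Y_i,Y_j$.
\item The $\Lambda_i$ are pairwise compatible.
\item There is a scale $h$, bounded above, such that $h(Y_i)\in D(0)$ for every
$i$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:index}
Let $Y_1,\dots,Y_m$ satisfy the hypotheses and the equivalent conditions of
Theorem~\ref{thm:common}. Let $\Gamma$ be the set of
$(\gamma_1,\dots,\gamma_m)$ for which some scale $h$ gives
$h(Y_j)\in D(\gamma_j)$ for all $j$. If there are an index $i$ and a vector
$\boldsymbol\eta\in[0,1]^m$ such that
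\begin{equation}\label{eq:eta}
[\Lambda_i:\Lambda_j]=\eta_j\quad\text{at every sequence}\qquad(1\le j\le m),
\end{equation}
then $\Gamma=\{\gamma\boldsymbol\eta:\gamma\in\R\}$. Otherwise
$\Gamma=\{\boldsymbol0\}$.
\end{thm}

\begin{rem}\label{rem:reduce}
\begin{enumerate}
\item Condition \eqref{eq:compatible} says that pieces of bounded length of the
curve $x\mapsto(A(x),B(x))$ approach line segments as $x\to x^*$. Their
direction may drift, and may approach either axis.
\item Definition~\ref{def:compatible} is unaffected by an increasing
homeomorphism of the $x$-axis. It is also unaffected by adding a bounded
continuous increasing function to a gauge, since this changes the lengths of
escaping intervals by $o(1)$. The same is true of the class $\Pi(A)$ defined
below. In Sections~\ref{sec:finite} and~\ref{sec:countable} we may therefore
assume that all gauges are strictly increasing on $[0,\infty)$.
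\end{enumerate}
\end{rem}

The proofs are completed in Section~\ref{sec:proofs}. The plan is to start from
the gauge that grows most slowly and smooth it on the successively finer scales
set by the others. Which gauge is slowest may change infinitely often, so the
gauges must first be sorted.

\subsection{Slopes and $\Pi$-variation}
We use three elementary facts about slopes.
\begin{enumerate}
\item[(S1)] If $[B:A]=r<\infty$ at $\xi$, then $B(J_n)-rA(J_n)\to0$ for all
subintervals $J_n$ of an $A$-window, because increments over $J_n$ are
differences of increments starting from $x_n$. Hence $[B:A]=r$ at any sequence
lying in an $A$-window at $\xi$.
\item[(S2)] If $0<r<\infty$, then $A$ and $B$ have the same windows at $\xi$,
and $[A:B]=1/r$. Indeed, a $B$-window of unbounded $A$-length would, along a
subsequence, contain $A$-windows of any fixed length $L$, and their $B$-lengths
would tend to $rL$.
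\item[(S3)] Slopes are unique and pass to subsequences. Finite slopes multiply:
$[G:A]=[G:B][B:A]$.
\end{enumerate}

\begin{lem}\label{lem:slope}
Gauges $A$ and $B$ are compatible if and only if every sequence has a
subsequence at which $[B:A]$ exists in $[0,\infty]$.
\end{lem}

\begin{proof}
Suppose they are compatible and put $v(I)=(A(I),B(I))$. Choose $W_n\ni x_n$
with $A(W_n)+B(W_n)=1$, and pass to a subsequence with $v(W_n)\to(a,b)$. By
symmetry assume $a>0$. Let $I_n$ be an $(A+B)$-window. By
\eqref{eq:compatible}, both $v(I_n)$ and $v(W_n)$ are at distance $o(1)$ from
the line spanned by $v(I_n\cup W_n)$. Thus $aB(I_n)-bA(I_n)\to0$, which says
$[A:A+B]=a$. By (S2), every $A$-window is an $(A+B)$-window, so $[B:A]=b/a$.

Conversely, given intervals as in \eqref{eq:compatible}, choose $x_n\in I_n$.
By (S1), \eqref{eq:compatible} holds along every subsequence at which the slope
exists, and hence along the whole sequence.
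\end{proof}

Write $A\preceq B$ if every sequence has a subsequence at which $[A:B]\le1$.
This relation is transitive. For a scale $h$, write $h\in\Pi(A)$ if
\begin{equation}\label{eq:pi}
\frac{h(J_n)}{h(I_n)}-\frac{A(J_n)}{A(I_n)}\to0
\end{equation}
whenever $J_n\subset I_n$, the $I_n$ escape, and $A(I_n)$ is bounded away from
$0$ and $\infty$. This is de Haan's $\Pi$-variation in the variable $e^A$. The
next lemma restates classical facts in these terms.

\begin{lem}\label{lem:classical}
Let $Y$ have a continuous distribution with right endpoint $x^*$ and cumulative
hazard $\Lambda$. Let $h$ be a scale, with left limit $h^*$ at $x^*$.
\begin{enumerate}[(a)]
\item $h(Y)\in D(0)$ if and only if $h\in\Pi(\Lambda)$.
\item Suppose $h(Y)\in D(\gamma)$. If $h^*=\infty$, then $\gamma\ge0$ and we
put $g=\log h$ near $x^*$. If $h^*<\infty$, then $\gamma\le0$ and we put
$g=-\log(h^*-h)$. In both cases $g\in\Pi(\Lambda)$, and $[g:\Lambda]=|\gamma|$
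at every sequence.
\item Suppose $g\in\Pi(\Lambda)$ tends to $\infty$ at $x^*$ and
$[g:\Lambda]=\eta<\infty$ at every sequence. Then
$e^{\beta g(Y)}/\beta\in D(\beta\eta)$ for all $\beta\ne0$.
\end{enumerate}
\end{lem}

\begin{proof}
The tail quantile function of $h(Y)$ is $U(t)=h(\Lambda^\leftarrow(\log t))$.
By \cite[Theorem 1.1.6]{dHF}, $h(Y)\in D(\gamma)$ if and only if there is a
positive function $a$ such that
\begin{equation}\label{eq:erv}
\frac{h(y_n)-h(x_n)}{a(x_n)}\to\frac{e^{\gamma s}-1}{\gamma}
\quad\text{whenever } x_n\to x^*,\ \Lambda(y_n)-\Lambda(x_n)\to s\in\R.
\end{equation}
The limit is $s$ if $\gamma=0$. Here monotonicity makes the convergence in the
cited theorem locally uniform, and takes care of intervals on which $\Lambda$
is constant. This proves (a).

By \cite[Lemma 1.2.9 and Corollary 1.2.10]{dHF}, if $h(Y)\in D(\gamma)$ then
one of two cases holds. Either $h^*=\infty$, $\gamma\ge0$ and $U$ is regularly
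varying with index $\gamma$, or $h^*<\infty$, $\gamma\le0$ and $h^*-U$ is
regularly varying with index $\gamma$. For $\gamma\ne0$ these conditions are
also sufficient. This gives the slope in (b), and proves (b) and (c) when the
slope is positive. When it is zero, $e^{\beta g}$ varies by a factor $1+o(1)$
over any $\Lambda$-window. Hence $g\in\Pi(\Lambda)$ if and only if
$e^{\beta g}/\beta\in\Pi(\Lambda)$. Now apply (a), taking $\beta=\pm1$ for (b).
\end{proof}

\subsection{Finitely many gauges}\label{sec:finite}

\begin{lem}[Sorting]\label{lem:sort}
Let $A_1,\dots,A_m$ be pairwise compatible gauges. There are gauges
$G_1\preceq\dots\preceq G_m$ with the following property. At each sequence
where all $[A_i:A_j]$ exist, there is a permutation $\sigma$ such that
\begin{equation}\label{eq:perm}
[G_k:A_{\sigma(k)}]=1\qquad(1\le k\le m).
\end{equation}
Moreover, $G_1\preceq A_i$ for all $i$, and
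$\bigcap_k\Pi(G_k)=\bigcap_i\Pi(A_i)$.
\end{lem}

\begin{proof}
First take two gauges $A,B$. Cut $[0,\infty)$ into consecutive blocks $Q$ with
$A(Q)\wedge B(Q)=1$. On a block with $A(Q)=1$ put $(dG_1,dG_2)=(dA,dB)$. On the
other blocks put $(dG_1,dG_2)=(dB,dA)$. This defines two gauges.

Suppose $[B:A]\in(1,\infty]$ at $\xi$, and let $I_n$ be an $A$-window. We claim
that for large $n$, no block with $B(Q)=1$ meets $I_n$. Otherwise, along a
subsequence, there are intervals $J_n$ meeting $I_n$ with $A(J_n)=1$ and
$B(J_n)\le1$. Take $y_n\in J_n$ and a further subsequence such that $[B:A]$
exists at $\{y_n\}$. The lengths of $J_n$ force this slope to be at most $1$.
Since $I_n\cup J_n$ is an $A$-window at $\{y_n\}$, (S1) gives the same slope at
the corresponding subsequence of $\xi$, a contradiction. Every $B$-window at
$\xi$ is an $A$-window, so the claim yields $[G_1:A]=[G_2:B]=1$.

If $[B:A]<1$ at $\xi$, the same argument with $A$ and $B$ interchanged gives
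$[G_1:B]=[G_2:A]=1$. If $[B:A]=1$, a window meets a bounded number of blocks,
and on each piece the increments of $A$ and $B$ differ by $o(1)$. Then all four
slopes equal $1$. This proves \eqref{eq:perm} and $G_1\preceq G_2$ for $m=2$.

For general $m$, apply this operation to positions $(1,2),(2,3),\dots,(m-1,m)$
of the list, and make $m-1$ such passes. Each step preserves \eqref{eq:perm}
for the current list. By Lemma~\ref{lem:slope} the list therefore stays
pairwise compatible, and the next step is defined. At a sequence where all
slopes exist, $[A_i:A_j]\le1$ defines a total preorder, and the steps carry out
a bubble sort for it. So the final list satisfies $[G_k:G_{k+1}]\le1$ there.

Every sequence has a subsequence at which all slopes exist. Hence
$G_1\preceq\dots\preceq G_m$ and $G_1\preceq A_i$. Along such a subsequence,
(S1) and (S2) show that \eqref{eq:pi} for $G_k$-windows is the same as
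\eqref{eq:pi} for $A_{\sigma(k)}$-windows. This gives the last assertion.
\end{proof}

The next lemma is in the spirit of the smoothing in \cite{BdH}. Here regularity
must be gained on a finer scale without being lost on the coarser ones.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $A\preceq B$ and $h\in\Pi(A)$. Define $x^+$ by $A(x^+)=A(x)+1$ and put
$\omega(x)=h(x^+)-h(x)$. There is a scale $\tilde h\in\Pi(B)$ such that
\begin{equation}\label{eq:close}
\tilde h(x)-h(x)=o(\omega(x))\qquad(x\to\infty).
\end{equation}
Moreover, $\tilde h\in\Pi(G)$ for every gauge $G\preceq A$ with $h\in\Pi(G)$.
\end{lem}

\begin{proof}
Change variables so that the domain is $[1,\infty)$ and $B(x)=x$. The letters
$M$ and $c$ denote positive constants that may change from line to line. Put
$\Delta_x(u)=h(x+u)+h(x-u)-2h(x)$. As $x\to\infty$, locally uniformly in $u$,
\begin{equation}\label{eq:local}
\omega(x+u)\sim\omega(x),\qquad \Delta_x(u)=o(\omega(x)),\qquad
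h([x-1,x+1])=O(\omega(x)).
\end{equation}
To see this, pass to a sequence at which $[A:B]\le1$. All intervals involved
lie in one $A$-window, and the $A$-lengths of $[x-u,x]$ and $[x,x+u]$ differ by
$o(1)$. So \eqref{eq:pi} applies.

\emph{Step 1: choice of bandwidth.}
By \eqref{eq:local} and a diagonal argument, there is a bounded positive
function $\epsilon\to0$ such that for large $x$,
\begin{equation}\label{eq:modulus}
\sup_{0\le u\le1/\epsilon(x)}|\Delta_x(u)|\le\epsilon(x)\omega(x),\qquad
\sup_{0\le u\le1}\Bigl|\log\frac{\omega(x+u)}{\omega(x)}\Bigr|\le\epsilon(x).
\end{equation}
These bounds survive if $\epsilon$ is enlarged. Replacing $\epsilon(x)$ by
$\sup_{y\ge1}\epsilon(y)\,(1\wedge\sqrt{y/x})$, we may assume that $\epsilon$
is non-increasing and $x^{1/2}\epsilon(x)$ is non-decreasing. Then $\epsilon$
is continuous, and $\int_x^y\epsilon\le2\epsilon(y)(y-x)$ for $x\le y$. Summing
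the second bound in \eqref{eq:modulus} and using \eqref{eq:local}, we get
\begin{equation}\label{eq:growth}
h\bigl([y-1,y+1]\cap[1,\infty)\bigr)\le
M\omega(x)\,e^{2\epsilon(x\vee y)|y-x|}\qquad(x,y\ge1).
\end{equation}
Put $\kappa=\epsilon^{1/2}$. Then $\kappa\downarrow0$ and $x^{1/4}\kappa(x)$ is
non-decreasing, so $\kappa(x)\ge cx^{-1/4}$. Let $L$ be the distribution
function with density $e^{-|z|}/2$, and define
\[
\tilde h(x)=h(1)+\int_1^\infty L\bigl(\kappa(y)(x-y)\bigr)\,dh(y).
\]
The integral converges by \eqref{eq:growth}, since $2\epsilon\le\kappa/2$
eventually.

\emph{Step 2: $\tilde h\in\Pi(B)$.}
By Fubini's theorem, $\tilde h$ has the positive density
\[
q(x)=\frac12\int_1^\infty\kappa(y)e^{-\kappa(y)|x-y|}\,dh(y).
\]
Fix $y_0$. When $x$ is replaced by $x+u$, the contribution of $y\ge y_0$
changes by a factor between $e^{-\kappa(y_0)|u|}$ and $e^{\kappa(y_0)|u|}$. The
contribution of $y<y_0$ is $O(e^{-\kappa(y_0)x})$. This is $o(q(x))$, because a
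fixed interval on which $\kappa\le\kappa(y_0)/2$ contributes at least
$ce^{-\kappa(y_0)x/2}$. Letting $x\to\infty$ and then $y_0\to\infty$ shows that
$q(x+u)/q(x)\to1$ locally uniformly in $u$. Hence $\tilde h\in\Pi(B)$.

\emph{Step 3: proof of \eqref{eq:close}.}
We have
\begin{equation}\label{eq:error}
2\bigl(\tilde h(x)-h(x)\bigr)=
\int_1^\infty\operatorname{sgn}(y-x)\,e^{-\kappa(y)|y-x|}\,dh(y).
\end{equation}
Let $x$ be large. Write $k=\kappa(x)$, $N=k^{-2}=1/\epsilon(x)$ and $u=|y-x|$.
Note that $N=O(x^{1/2})$.

Cut the region $u\ge N$ into unit intervals, one of which may be shorter. On
each, apply \eqref{eq:growth} at a point $y$ where $e^{-\kappa(y)u}$ is
largest. The interval contributes at most $M\omega(x)e^{-\kappa(x\vee y)u/2}$
in absolute value. We have $\kappa(x\vee y)\ge k/2$ if $u\le x$, and
$\kappa(x\vee y)\ge cu^{-1/4}$ if $u>x$. So this region contributes at most
\[
M\omega(x)\Bigl(k^{-1}e^{-1/(4k)}+\sum_{j\ge x-1}e^{-cj^{3/4}}\Bigr)
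=o(\omega(x)).
\]

In the region $u\le N$, unit intervals have $h$-length at most $M\omega(x)$ by
\eqref{eq:growth}. Also $\kappa(y)/k$ lies between $1$ and $(x/y)^{1/4}$, so
\[
|e^{-\kappa(y)u}-e^{-ku}|\le Mku^2x^{-1}e^{-ku/2}.
\]
Replacing $\kappa(y)$ by $k$ therefore changes the integral over this region by
$O(\omega(x)N/x)=o(\omega(x))$. What remains of \eqref{eq:error} is
\[
\int_0^Ne^{-ku}\,d\Delta_x(u)
=e^{-kN}\Delta_x(N)+\int_0^Nke^{-ku}\Delta_x(u)\,du.
\]
By \eqref{eq:modulus}, its absolute value is at most $\epsilon(x)\omega(x)$.
This proves \eqref{eq:close}.

\emph{Step 4: coarser gauges.}
Let $G\preceq A$ and $h\in\Pi(G)$. Let $I_n$ escape with $G(I_n)$ bounded away
from $0$ and $\infty$, and let $z_n\in I_n$. The intervals
$I_n\cup[z_n,z_n^+]$ have bounded $G$-length, so \eqref{eq:pi} gives
$\omega(z_n)=O(h(I_n))$. By \eqref{eq:close},
$\tilde h(J_n)-h(J_n)=o(h(I_n))$ for all $J_n\subset I_n$. Hence
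$\tilde h\in\Pi(G)$.
\end{proof}

\begin{prop}\label{prop:finite}
If $A_1,\dots,A_m$ are pairwise compatible gauges, there is a scale
$h\in\bigcap_i\Pi(A_i)$ with $h=G_1+o(1)$, where $G_1$ is given by
Lemma~\ref{lem:sort}.
\end{prop}

\begin{proof}
Start with $h_1=G_1$. Suppose that $h_k\in\bigcap_{j\le k}\Pi(G_j)$ and
$h_k=G_1+o(1)$. Apply Lemma~\ref{lem:smooth} to $h_k$ with $A=G_k$ and
$B=G_{k+1}$. The result $h_{k+1}$ lies in $\bigcap_{j\le k+1}\Pi(G_j)$. Since
$G_1\preceq G_k$, the function $\omega$ is bounded, so $h_{k+1}=G_1+o(1)$. By
Lemma~\ref{lem:sort}, $h=h_m$ has the required properties.
\end{proof}

\subsection{Countably many gauges}\label{sec:countable}
Two scales that work for the same finite family may distribute their increments
very differently over short intervals. To pass from one to the other we use the
covering argument from the Hardy--Littlewood maximal inequality.

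\begin{prop}\label{prop:countable}
If $A_1,A_2,\dots$ are pairwise compatible gauges, then $\bigcap_i\Pi(A_i)$ is
not empty.
\end{prop}

\begin{proof}
We identify a scale with its Stieltjes measure. An \emph{$m$-pair} consists of
adjacent intervals $I,J$, in either order, such that $A_i(I)=A_i(J)\in[1/m,1]$
for some $i\le m$.

Fix $m$, $\theta>0$ and $\mu,\mu'\in\bigcap_{i\le m}\Pi(A_i)$. We claim that
for every large $a$ there is a scale $\mu''$ which equals $\mu$ on $[0,a]$,
equals a constant multiple of $\mu'$ near $\infty$, and satisfies
\begin{equation}\label{eq:glue}
\mu''(I)\le e^{6\theta}\mu''(J)
\quad\text{for all $m$-pairs with $I\cup J$ meeting $[a,\infty)$}.
\end{equation}

Let $G=G_1$ come from Lemma~\ref{lem:sort} for $A_1,\dots,A_m$. Then
$\mu,\mu'\in\Pi(G)$. For large $a$, the pairs in \eqref{eq:glue} satisfy
\[
G(I\cup J)\le3,\qquad\mu(I)\le e^\theta\mu(J),\qquad
\mu'(I)\le e^\theta\mu'(J).
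\]
Put $d\lambda=ce^{\theta G}d\mu'$. The $m$-pairs containing $a$ lie in a
compact set, and their members have $\mu$-mass bounded below. So we can choose
$c>0$ with $\lambda(I)\le\theta\mu(I)$ for all these pairs.

For an integer $t$, let $K_t=\{|G-t|\le4\}$ and $K_t'=\{|G-t|\le1\}$. Under
$\mu$ and under $\mu'$, consecutive intervals of $G$-length $1$ have mass ratio
tending to $1$. Thus $\mu(K_t)=e^{o(t)}$ and $\lambda(K_t')=e^{\theta t+o(t)}$.
Fix $t$ such that $K_t\subset(a,\infty)$ and $2\mu(K_t)<\theta\lambda(K_t')$.
There is a point $b\in K_t'$ such that
\begin{equation}\label{eq:maximal}
\mu(K)\le\theta\lambda(K)\quad\text{for all intervals $K$ with }
b\in K\subset K_t.
\end{equation}
Otherwise, as the measures have no atoms, $K_t'$ is covered by relatively open
intervals $K\subset K_t$ with $\mu(K)>\theta\lambda(K)$. A minimal finite
subcover covers each point at most twice. This gives
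$\theta\lambda(K_t')\le2\mu(K_t)$, contrary to the choice of $t$.

Now redefine $\lambda$ to the right of $K_t$ as $ce^{\theta(t+4)}\mu'$, and set
\[
\mu''=\mu|_{[0,b]}+\lambda|_{[a,\infty)}.
\]
Every pair in \eqref{eq:glue} has $\lambda(I)\le e^{4\theta}\lambda(J)$. None
contains both $a$ and $b$, because $G(b)-G(a)>3$. If the pair contains $a$,
then
\[
\mu''(I)\le(1+\theta)\mu(I)\le e^{2\theta}\mu''(J).
\]
If it contains $b$, it lies in $K_t$, and \eqref{eq:maximal} gives
\[
\mu''(I)\le\lambda(I)+\theta\lambda(I\cup J)
\le(1+2\theta)e^{4\theta}\lambda(J)\le e^{6\theta}\mu''(J).
\]
On any other pair, $\mu''$ equals $\mu+\lambda$ or $\lambda$. This proves the
claim.

By Proposition~\ref{prop:finite}, choose $h_m\in\bigcap_{i\le m}\Pi(A_i)$ for
each $m$, and let $\mu_1=dh_1$. Given $\mu_m$, equal to a multiple of $dh_m$
near $\infty$, obtain $\mu_{m+1}$ from the claim with $\mu=\mu_m$,
$\mu'=dh_{m+1}$, $\theta=1/m$ and $a=a_m\ge a_{m-1}+1$, where $a_0=0$. The
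measures stabilize on compact sets and define a scale $h$. An $m_0$-pair with
right endpoint in $(a_m,a_{m+1}]$, $m\ge m_0$, is also an $m$-pair, and $dh$
agrees with $\mu_{m+1}$ on it. Thus $h(I)\le e^{6/m}h(J)$.

Consequently, for each $i$ and $s\in(0,1]$, adjacent escaping intervals of
$A_i$-length $s$ have asymptotically equal $h$-lengths. Cover $I_n$ in
\eqref{eq:pi} by a bounded number of consecutive such intervals. The left side
of \eqref{eq:pi}, with $A=A_i$, is then $O(s)+o(1)$. Letting $s\downarrow0$
gives $h\in\Pi(A_i)$.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Clearly (iv) implies (i), and (i) implies (ii).

Assume (ii) and fix $i,j$. Lemma~\ref{lem:classical}(b) gives one scale
$g\in\Pi(\Lambda_i)\cap\Pi(\Lambda_j)$. Take intervals as in
\eqref{eq:compatible}, and a subsequence along which $\Lambda_i(I_n)$ and
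$\Lambda_j(I_n)$ converge. If either limit is zero, \eqref{eq:compatible} is
immediate. Otherwise $\Lambda_i(J_n)/\Lambda_i(I_n)$ and
$\Lambda_j(J_n)/\Lambda_j(I_n)$ both equal $g(J_n)/g(I_n)+o(1)$. So (iii)
holds.

Assume (iii). Proposition~\ref{prop:finite} or~\ref{prop:countable}, together
with Lemma~\ref{lem:classical}(a), gives a scale with $h(Y_i)\in D(0)$ for all
$i$. If $h\to\infty$ at $x^*$, replace it near $x^*$ by $-1/h$. This preserves
the conclusion, by Lemma~\ref{lem:classical}(b) and (c) with $\beta=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Theorem~\ref{thm:common} gives $\boldsymbol0\in\Gamma$. If \eqref{eq:eta} holds
for two indices $i,i'$, then $[\Lambda_i:\Lambda_{i'}]=1$ by (S3). So
$\boldsymbol\eta$ is unique when it exists.

Let $(\gamma_1,\dots,\gamma_m)\in\Gamma$ be non-zero, and let $i$ maximize
$|\gamma_i|$. By Lemma~\ref{lem:classical}(b), no two $\gamma_j$ have opposite
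signs, and one gauge $g$ satisfies $[g:\Lambda_j]=|\gamma_j|$ for all $j$.
Hence \eqref{eq:eta} holds with $\eta_j=\gamma_j/\gamma_i$.

Conversely, assume \eqref{eq:eta}, and let $g=G_1+o(1)$ be the scale from
Proposition~\ref{prop:finite}. We have $G_1\preceq\Lambda_i$, and also
$\Lambda_i\preceq G_1$ by \eqref{eq:perm} and \eqref{eq:eta}. Thus
$[g:\Lambda_i]=1$, and so $[g:\Lambda_j]=\eta_j$, at every sequence. By
Lemma~\ref{lem:classical}(c), the scale $e^{\gamma g}/\gamma$ attains
$\gamma\boldsymbol\eta$ for any $\gamma\ne0$.
\end{proof}

\begin{cor}\label{cor:endpoints}
Let finitely or countably many $Y_i$ have continuous distributions with
finitely many distinct right endpoints. Some scale puts all of them in maximal
domains of attraction if and only if any two with the same endpoint have
compatible cumulative hazards. In that case some scale on $\R$ puts all of them
in $D(0)$.
\end{cor}

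\begin{proof}
Apply Theorem~\ref{thm:common} at each endpoint. For sufficiency, restrict the
scales given by (iv) to disjoint left neighborhoods of the endpoints. They are
bounded there, so after adding constants they can be joined linearly.
\end{proof}

\section{Standard case}\label{sec:standard}

\subsection{Standardized convergence}
We first isolate the part of \eqref{eq:hda} that does not depend on the scale.
For later use we do this in $d$ dimensions. Let
\[
\ell(\bx)=\max_{S\in\mathcal S}\min_{i\in S}x^i,\qquad
\E^\ell=\{\bx\in[-\infty,\infty]^d:\ell(\bx)>-\infty\},
\]
where $\mathcal S$ is a non-empty family of non-empty subsets of
$\{1,\dots,d\}$. We call $\ell$ a \emph{max-min function}. It commutes with
non-decreasing maps applied componentwise. For $d=2$, the functions
$x^1\vee x^2$, $x^2$ and $x^1\wedge x^2$ give the cones $\E$, $\E^\sqcap$ and
$\E^0$ of \cite{MR}.

Let $\bX$ have continuous margins. Then $\ell(\bX)$ has a continuous
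distribution, and we denote its cumulative hazard by $\Lambda_\ell$. If
$\ell(\bX)\in D(\gamma)$, choose the usual constants, with $d_n=0$ for
$\gamma>0$ and $d_n$ the right endpoint for $\gamma<0$, so that
\begin{equation}\label{eq:T}
T_n(y):=\Lambda_\ell(c_ny+d_n)-\log n\to T(y):=
\begin{cases}
\gamma^{-1}\log(y\vee0),&\gamma>0,\\
y,&\gamma=0,\\
\gamma^{-1}\log((-y)\vee0),&\gamma<0.
\end{cases}
\end{equation}
Put $\bZ_n=(\bX-d_n\bone)/c_n$.

\begin{defn}
The vector $\bX$ is \emph{attracted on $\E^\ell$} with index $\gamma$ if
$\ell(\bX)\in D(\gamma)$ and $nP[\bZ_n\in\cdot\,]$ converges vaguely on
$\E^\ell$. When $\gamma>0$, we replace $\bZ_n$ by its positive part and the
cone by $\{\bx\in[0,\infty]^d:\ell(\bx)>0\}$. The vector satisfies
\emph{condition $(R_\ell)$} if
\[
nP[\Lambda_\ell(\bX)-(\log n)\bone\in\cdot\,]
\quad\text{converges vaguely on }\E^\ell.
\]
\end{defn}

Condition $(R_\ell)$ is unchanged when $\bX$ is replaced by $h(\bX)$ for a
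scale $h$. After exponentiation, $(R_{\min})$ is the regular variation that
defines the standardized hidden spectral measure of \cite{MR}. The next lemma
is the form of \cite[Propositions 2.3 and 3.4]{MR} that we need.

\begin{lem}\label{lem:standardize}
Let $\bX$ have continuous margins and let $\ell(\bX)\in D(\gamma)$. Attraction
on $\E^\ell$ implies $(R_\ell)$. The converse holds if $\gamma\ge0$, or if
almost surely no component exceeds the right endpoint of $\ell(\bX)$.
\end{lem}

\begin{proof}
The maps $T_n$ are monotone, and $T$ is a continuous map of $[-\infty,\infty]$
onto itself. So $T_n\to T$ uniformly in a metric for this compact space. Let
$f$ be continuous on $[-\infty,\infty]^d$ and zero on $\{\ell\le t\}$ for some
real $t$. Choose $y$ with $-\infty<T(y)<t$. For large $n$, both $f\circ T_n$
and $f\circ T$ vanish on $\{\ell\le y\}$. Therefore
\[
\bigl|nEf(T_n(\bZ_n))-nEf(T(\bZ_n))\bigr|
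\le\|f\circ T_n-f\circ T\|_\infty\,nP[\ell(\bZ_n)>y]\to0.
\]
Since $T_n(\bZ_n)=\Lambda_\ell(\bX)-(\log n)\bone$, the first assertion
follows. For the converse, $T$ is a homeomorphism onto $[-\infty,\infty]$ from
$[0,\infty]$, $[-\infty,\infty]$ or $[-\infty,0]$ in the three cases of
\eqref{eq:T}. In the last case the hypothesis keeps $\bZ_n$ in $[-\infty,0]^d$.
So the value of any test function in the definition of attraction is almost
surely $f(T(\bZ_n))$ for a suitable $f$.
\end{proof}

\subsection{Characterization of the copulas}
Let $(U^1,U^2)$ have copula $C$, and put
\[
\delta(u)=P[U^1>1-u,\,U^2>1-u],\qquad\phi(t)=-\log\delta(e^{-t}),\qquad
\iota(t)=t.
\]
We assume asymptotic independence, that is, $\delta(u)=o(u)$ as $u\downarrow0$.
The vector $\bY$ with $Y^i=-\log(1-U^i)$ has exponential margins. The
cumulative hazards of $Y^1$ and $Y^1\wedge Y^2$ are $\iota$ and $\phi$.

By a \emph{margin} we now mean a continuous distribution function $F$ that is
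strictly increasing where $0<F<1$. Margins correspond to scales on $(0,\infty)$
through $h(t)=F^\leftarrow(1-e^{-t})$. We say that $C$ has HDA for $F$ if
$h(\bY)$ has standard case HDA. Under asymptotic independence, $h(\bY)$ is in
the domain of attraction of a product law exactly when $F$ is in a univariate
domain of attraction \cite[Proposition 5.27]{Res08}. So $C$ has HDA for $F$,
with indices $(\gamma,\gamma^0)$, if and only if $h(Y^1)\in D(\gamma)$ and
$h(\bY)$ is attracted on $\E^{\min}$ with index $\gamma^0$. By
Lemma~\ref{lem:standardize}, this is impossible unless $\bY$ satisfies
$(R_{\min})$.

We say that $\delta$ has \emph{coefficient} $\eta\in[0,1]$ if
$\delta(su)/\delta(u)\to s^{1/\eta}$ as $u\downarrow0$, for all $s\in(0,1)$.
For $\eta=0$ the limit is read as $0$, so that $\delta$ is rapidly varying.

\begin{thm}\label{thm:standard}
Let $C$ be an asymptotically independent bivariate copula satisfying
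$(R_{\min})$, with $\delta(u)>0$ for all $u>0$.
\begin{enumerate}[(a)]
\item $C$ has HDA for some margin if and only if $\iota$ and $\phi$ are
compatible. The margin can then be chosen with $\gamma=\gamma^0=0$.
\item $C$ has HDA for some margin with $(\gamma,\gamma^0)\ne(0,0)$ if and only
if $\delta$ has a coefficient $\eta\in[0,1]$. The attainable indices are then
exactly $(\gamma,\eta\gamma)$, $\gamma\in\R$.
\item $C$ has HDA for every margin in $D(0)$ if and only if $\iota$ and $\phi$
are compatible and $[\phi:\iota]$ equals neither $0$ nor $\infty$ at any
sequence.
\item $C$ has HDA for every margin in a maximal domain of attraction if and
only if $\delta$ has a coefficient $\eta\in(0,1]$.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}
\item Together with $(R_{\min})$, the condition in (d) is HRV on the Pareto
scale, and $\eta$ is the coefficient of tail dependence of \cite{LT96}.
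Sufficiency in (d) is routine. Parts (a) and (b) identify what HDA adds to this
model: a rapidly varying diagonal, and a diagonal whose slope drifts. The
latter is possible only with $\gamma=\gamma^0=0$.
\item If $\delta$ vanishes near $0$, as in \cite[Example 2.7]{MR}, then $Y^1$
and $Y^1\wedge Y^2$ have different right endpoints. By
Corollary~\ref{cor:endpoints} and Lemma~\ref{lem:standardize}, such a copula
has HDA for some margin if and only if $(R_{\min})$ holds.
\end{enumerate}
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
The variables $Y^1$, $Y^2$ and $Y^1\wedge Y^2$ have the same right endpoint. By
Lemma~\ref{lem:standardize}, HDA therefore holds exactly when both $h(Y^1)$ and
$h(Y^1\wedge Y^2)$ are in maximal domains of attraction. Part (a) is now
Theorem~\ref{thm:common}.

(b) The function $\delta$ has coefficient $\eta$ if and only if
$\phi(t+s)-\phi(t)\to s/\eta$ for all $s>0$. This says that $[\iota:\phi]=\eta$
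at every sequence. The other possibility in \eqref{eq:eta} is
$[\phi:\iota]=\eta'\le1$ at every sequence. It implies $\phi(t)/t\to\eta'$, and
$\phi(t)\ge t$ forces $\eta'=1$. So it gives nothing new, and (b) follows from
Theorem~\ref{thm:index}.

(c) By (b), $\gamma=0$ forces $\gamma^0=0$. So HDA holds for every margin in
$D(0)$ if and only if $\Pi(\iota)\subset\Pi(\phi)$. If the gauges are
compatible and all slopes lie in $(0,\infty)$, this inclusion follows from
Lemma~\ref{lem:slope}, (S1) and (S2). Conversely, assume the inclusion. Then
the gauges are compatible by (a).

If $[\phi:\iota]=\infty$ at some sequence, there are disjoint escaping
intervals $I_n$ with $\phi(I_n)=1$ and ordinary length $|I_n|\to0$. Let $J_n$
be an initial part of $I_n$ with $\phi(J_n)=1/2$. Let $h=\iota$ outside the
$I_n$, and let $h$ be piecewise linear on $I_n$ with $h(J_n)=|I_n|/3$. Then
$h=\iota+o(1)$ lies in $\Pi(\iota)$ but not in $\Pi(\phi)$, a contradiction.

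If $[\phi:\iota]=0$ at some sequence, there are disjoint escaping intervals
with $\phi(I_n)=1$ and $|I_n|\to\infty$. Let $J_n$ be the left half of $I_n$.
Since $\iota\in\Pi(\phi)$, we have $\phi(J_n)\to1/2$. Take $h'=e^w$, where
$w'=1/|I_n|$ on $I_n$ and $w'=0$ elsewhere. Then $h\in\Pi(\iota)$, but
$h(J_n)/h(I_n)=1/(1+e^{1/2})$. So $h\notin\Pi(\phi)$, again a contradiction.

(d) Necessity follows from (b) and (c). If $[\iota:\phi]=\eta>0$ at every
sequence, then \eqref{eq:erv} for $\iota$ with index $\gamma$ implies
\eqref{eq:erv} for $\phi$ with index $\eta\gamma$.
\end{proof}

\subsection{Examples}\label{sec:examples}
All our examples modify the countermonotone pair of \cite[Example 2.7]{MR}. Let
$r:(0,1/2]\to[0,1]$ be measurable, and let $W$ be uniform on $(0,1)$. Given
$W$, put
\begin{equation}\label{eq:model}
(U^1,U^2)=
\begin{cases}
(W,W)&\text{with probability }r(W\wedge(1-W)),\\
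(W,1-W)&\text{otherwise.}
\end{cases}
\end{equation}
By symmetry $U^2$ is uniform, and $\delta(u)=\int_0^ur$ for $u\le1/2$. The
components are equal whenever both exceed $1/2$. So if $\delta>0$, condition
$(R_{\min})$ holds with a limit concentrated on the diagonal.

Suppose $H>0$ is absolutely continuous and decreases to $0$, with
$H'(t)=o(e^{-t})$. Take $r(e^{-t})=-e^tH'(t)$ for large $t$, and $r=0$
elsewhere. Then the copula is asymptotically independent, and
$\phi(t)=-\log H(t)$ for large $t$.

\begin{ex}\label{ex:drift}
Let $\phi(t)=t(3+\sin\log t)$ for large $t$. Then $\phi''\to0$, and $\phi'$
oscillates between $3-\sqrt2$ and $3+\sqrt2$. By Theorem~\ref{thm:standard},
HDA holds for every margin of Gumbel type and for no margin of Fr\'echet or
Weibull type. The logarithmic rate $\log\delta(u)/\log u$ has no limit.
\end{ex}

\begin{ex}\label{ex:none}
Let $\phi(t)=2t+\sin t$ for large $t$, so that $\delta(u)$ is within a constant
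factor of $u^2$. Let $I_n=[2\pi n,2\pi n+\pi]$ and let $J_n$ be its left half.
Then $|I_n|\phi(J_n)-|J_n|\phi(I_n)=\pi$. This copula has a standardized hidden
spectral measure, yet it has HDA for no margin.
\end{ex}

The dependence conditions for a classical domain of attraction and for the
model of \cite{LT96} can be checked on Pareto margins. HDA has no such
reference scale.

\begin{prop}\label{prop:nostandard}
For any margins $F_1,F_2,\dots$ there is a copula that has HDA for none of
them, but has HDA for a margin $F$ with $1-F(x)\sim1/x$ as $x\to\infty$.
\end{prop}

Taking $F_1$ to be standard Pareto shows that HDA can be lost by passing to a
tail equivalent margin.

\begin{proof}
Let $h_k$ be the scale of $F_k$, and let $t_n=\sqrt n$. For even $n\ge2$,
choose $s_n\in(t_n,t_{n+1})$ so close to $t_n$ that $I_n=[t_n,s_n]$ and
$J_n=[s_n,t_{n+1}]$ satisfy
\[
h_k(I_n)\le h_k(J_n)/n\qquad(k\le n).
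\]
Let $H$ take the values $4p_n,2p_n,p_n$ at $t_n,s_n,t_{n+1}$ for even $n$, and
be linear between these nodes. Choose the $p_n>0$ so small that
$p_{n+2}\le p_n/8$ and $|H'(t)|\le e^{-2t}$. Use this $H$ in \eqref{eq:model}.

We have $\phi(I_n)=\phi(J_n)=\log2$. If $h_k(Y^1\wedge Y^2)$ were in
$D(\gamma^0)$, then \eqref{eq:erv} would give
$h_k(J_n)/h_k(I_n)\to2^{\gamma^0}$. This is false, so HDA fails for every
$F_k$.

On the other hand, $H$ is at least halved across every $[t_n,t_{n+1}]$, and the
lengths of these intervals tend to $0$. Thus $[\iota:\phi]=0$ at every
sequence. Lemma~\ref{lem:smooth}, with $A=h=\iota$ and $B=\phi$, gives
$g\in\Pi(\phi)$ with $g(t)=t+o(1)$. Then $P[e^{g(Y^1)}>x]\sim1/x$, and
$e^{g(Y^1\wedge Y^2)}\in D(0)$ by Lemma~\ref{lem:classical}(c). By
Lemma~\ref{lem:standardize}, HDA holds on the scale $e^g$.
\end{proof}

\section{Non-standard case and higher dimensions}\label{sec:nonstandard}

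When the margins differ, \cite{MR} still applies one normalization to both
components and examines up to three cones in turn. In higher dimensions the
number of cones grows rapidly. The next result shows that the cones interact
only in pairs. The vectors in it may all be the same, or they may be the finite
blocks of one time series.

\begin{thm}\label{thm:general}
Let $\bX_1,\bX_2,\dots$ be finitely or countably many random vectors, each of
finite dimension and with continuous margins, and let $\ell_i$ be a max-min
function for $\bX_i$. Assume that the variables $\ell_i(\bX_i)$ have finitely
many distinct right endpoints. The following are equivalent.
\begin{enumerate}[(i)]
\item There is a scale $h$ such that $h(\bX_i)$ is attracted on $\E^{\ell_i}$
for every $i$.
\item There is such a scale for each pair of indices $i,j$.
\item Each $\bX_i$ satisfies $(R_{\ell_i})$, and the cumulative hazards of
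$\ell_i(\bX_i)$ and $\ell_j(\bX_j)$ are compatible whenever these variables
have the same right endpoint.
\end{enumerate}
In that case $h$ can be chosen so that all indices are zero.
\end{thm}

\begin{proof}
Clearly (i) implies (ii). Since $\ell_i(h(\bX_i))=h(\ell_i(\bX_i))$,
Lemma~\ref{lem:standardize} and Corollary~\ref{cor:endpoints} show that (ii)
implies (iii). Under (iii), the corollary gives a scale on $\R$ with
$\ell_i(h(\bX_i))\in D(0)$ for all $i$. Each $h(\bX_i)$ satisfies
$(R_{\ell_i})$, so Lemma~\ref{lem:standardize} gives (i).
\end{proof}

\begin{rem}
HDA on $\E^\sqcap$ and $\E^0$ in the sense of \cite[Definition 3.3]{MR} asks
for attraction on $\E$, $\E^\sqcap$ and $\E^0$, and for two vanishing
conditions on the limit measures. Given attraction, these conditions say that
\[
P[X^2>x]=o(P[X^1\vee X^2>x]),\qquad P[X^1\wedge X^2>x]=o(P[X^2>x]),
\]
each as $x$ increases to the right endpoint of the larger variable. Neither
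depends on the scale. So Theorem~\ref{thm:general}, applied to the three cones,
also decides when a vector with continuous margins has non-standard HDA on some
scale.
\end{rem}

The last example shows that it is not enough to compare each hidden layer with
the margin.

\begin{ex}
Let $U^1=W$. Construct $U^2$ and $U^3$ from the same $W$ by \eqref{eq:model},
using $\phi_2(t)=t^2$ and $\phi_3(t)=t^2+\frac12\sin t^2$ for large $t$. Both
diagonals have coefficient $\eta=0$. So each of $(U^1,U^2)$ and $(U^1,U^3)$ has
HDA for some margin. In the variable $s=t^2$, the two gauges are $s$ and
$s+\frac12\sin s$, and they are incompatible as in Example~\ref{ex:none}. Hence
no single margin gives HDA to both pairs.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

For continuous margins, the existence of a scale with hidden domains of
attraction reduces to two requirements that do not involve a scale. One is
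standardized convergence on each cone. The other is compatibility of cumulative
hazards, taken two at a time. The rank estimator of the standardized hidden
spectral measure in \cite[Section 2.3]{MR} is invariant under a common change
of scale. Its consistency therefore extends to every copula that satisfies
Theorem~\ref{thm:standard}(a), with any common margin, and a suitable scale
need not be known.

Our scales are constructed from the distribution, and we have not considered
how to estimate one from data. We also do not know whether pairwise
compatibility suffices for uncountable families, such as the minima of a
continuous time process over all intervals. Finally, allowing a different
transformation for each component changes the curve along which the joint tail
is examined. Our results apply to each such curve, but do not say which copulas
admit a suitable one.

\end{document}
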